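# A Short Proof of a Corrected Error Bound for Regression based Kernel Metric Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Regression based kernel metric learning (RKML), due to Feng, Jin and Jain, estimates a linear operator from tagged images through a rank-$r$ kernel matrix. Its main guarantee bounds the estimation error in terms of the empirical eigengap. We show that this guarantee is false as printed, and we give a short proof of a corrected version. We keep the original assumptions: the samples are i.i.d., the kernel satisfies $\kappa(\mathbf x,\mathbf x)\le1$, and the tag functions lie in its Hilbert space. We make three corrections. The target is the optimal operator compressed to the leading population eigenspace, the bound is multiplied by the norm of the optimal operator, and the failure probability $\delta$ is at most $1/2$. The original bound then holds with its original constants. It follows from an estimate that is valid for every $\delta\in(0,1)$ and needs no lower bound on the sample size beyond $n>r$. The proof invokes no perturbation theorem and no concentration theorem. A two-point distribution shows that none of the three corrections can simply be omitted.

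## 1. Introduction

Kernel metric learning seeks a positive semi-definite (PSD) operator whose bilinear form reproduces the semantic similarity of images. The RKML algorithm of Feng, Jin and Jain [3] computes such an operator $\widehat T$ in closed form, after truncating the $n\times n$ kernel matrix $K$ to rank $r$. Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $K/n$, and put

$$\gamma=\lambda_r-\lambda_{r+1},\qquad \alpha=\frac{8\ln(1/\delta)}{\sqrt n},\qquad \varepsilon=\frac{\alpha}{\gamma-\alpha}.$$

Theorem 1 of [3] assumes that $\kappa(\mathbf x,\mathbf x)\le1$ and that the tag functions lie in the Hilbert space of the kernel. It asserts that for $\delta\in(0,1)$, if $\gamma\ge\alpha$, then with probability $1-\delta$,

$$\|\widehat T-T_*(r)\|_2\le\varepsilon. \tag{1}$$

Here $T_*(r)$ is the best rank-$r$ approximation of the operator $T_*$ that minimizes the expected loss.

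This statement cannot be proved as printed, for three reasons. First, RKML truncates along the eigenvectors of the kernel and not along those of $T_*$, so $\widehat T$ need not approach $T_*(r)$. Second, repeating every tag multiplies the left side of (1) and leaves the right side unchanged. Finally, $\varepsilon$ vanishes as $\delta\to1$, while the error may be bounded away from zero. Section 4 turns each of these into a counterexample in which the bound fails with probability one.

In this paper, we prove (1) under the same assumptions with three corrections:

- $T_*(r)$ is replaced by $PT_*P$, where $P$ projects onto $r$ leading eigenvectors of the population covariance operator.
- $\varepsilon$ is multiplied by $\|T_*\|_2$.
- $\delta\le1/2$.

We deduce this from a bound of order $\|T_*\|_2\sqrt{\ln(2/\delta)/n}\,/\gamma$, which holds for all $\delta\in(0,1)$ and does not require $\gamma\ge\alpha$.

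The proof has three steps. The estimator is $T_*$ compressed to the leading empirical eigenspace. That eigenspace remains a leading one when its eigenvalues are lowered by $\gamma$, which gives the perturbation bound. A convex function lies below its chord, which gives the concentration bound. The tools we take for granted are the spectral theorem, the Cauchy–Schwarz inequality and Markov's inequality.

## 2. Related Work

The proof of (1) is deferred in [3] to a supplementary document, which we were unable to consult, and we know of no later proof. Our counterexamples concern the statement in the published paper. We compare our argument with the proofs of the corrected statement that can be assembled from the literature.

**Eigenspace Perturbation.** The classical route combines the Davis–Kahan theorem [1] with an eigenvalue inequality, such as Weyl's, to obtain a bound involving a single gap [12]. Zwald and Blanchard [13] bound the error of the kernel PCA projection through the population gap, provided the perturbation is small relative to that gap.

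The closest work to ours is the variational approach of Vu and Lei [11, Lemma 4.2 and Corollary 4.1] and of Reiss and Wahl [8, Section 2.2]. It compares the values of a trace functional at two projections, using a curvature lemma. Our Lemma 2 is their inequality, applied with the empirical gap. We obtain it directly from Ky Fan's maximum principle [2] by lowering the leading eigenvalues. This requires no separate curvature lemma, principal angles or comparison of eigenvalues.

**Concentration in Hilbert Space.** Rosasco, Belkin and De Vito [9] analyze empirical kernel operators by treating them as averages in the space of Hilbert–Schmidt operators, and we do the same. Our Lemma 3 is a special case of an inequality of Pinelis [7], and the use of the hyperbolic cosine of the norm comes from that work. Related dimension-free bounds appear in [5]. Pinelis treats general 2-smooth spaces by differentiating along line segments; see [6, Section 3.2] for an account. In Hilbert space, Hoeffding's chord argument [4] applied to the squared norm is enough.

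The inequalities in Lemmas 2 and 3 are therefore known, and we claim no priority for the elementary devices behind them. Our contribution is the corrected statement, its short and complete derivation, and the counterexamples.

## 3. Analysis of Kernel Metric Learning

Let $\kappa$ be a measurable kernel with a separable reproducing kernel Hilbert space $\mathcal H_\kappa$. Write $\phi(\mathbf x)=\kappa(\mathbf x,\cdot)$. Let $(\mathbf x_i,\mathbf y_i)$, $i=1,\dots,n$, be i.i.d. examples with tag vectors $\mathbf y_i\in\{0,1\}^m$, and write $\phi_i=\phi(\mathbf x_i)$. Fix a rank $1\le r<n$. We assume $\dim\mathcal H_\kappa\ge r$, since otherwise $\gamma=0$.

For operators, $\|\cdot\|_2$ denotes the spectral norm. We write $\langle B,C\rangle_F=\operatorname{tr}(B^*C)$ for the Hilbert–Schmidt inner product and $\|\cdot\|_F$ for its norm. The operator $u\otimes v$ maps $f$ to $\langle v,f\rangle u$. A *leading projection* of a PSD trace class operator is the orthogonal projection onto the span of $r$ orthonormal eigenvectors belonging to its $r$ largest eigenvalues.

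We first describe the estimator, then state the guarantee, and then prove it.

### 3.1. RKML as a Compression

Define $\Psi:\mathbb R^n\to\mathcal H_\kappa$ by $\Psi\mathbf c=\sum_i c_i\phi_i$, so that $K=\Psi^*\Psi$. As in the analysis in [3], the similarity matrix is $\mathcal S=[\mathbf y_i^\top\mathbf y_j]$. The RKML estimator is

$$\widehat T=\Psi K_r^\dagger\,\mathcal S\,K_r^\dagger\Psi^*, \tag{2}$$

where $K_r^\dagger$ is the pseudo-inverse of the best rank-$r$ approximation of $K$. We use the assumption of [3]:

$$\mathbf{A1}:\quad y_{i,k}=g_k(\mathbf x_i)\ \text{ with }\ g_k\in\mathcal H_\kappa,\qquad k=1,\dots,m.$$

Under **A1**, the PSD operator $T_*=\sum_k g_k\otimes g_k$ satisfies $\langle\phi(\mathbf x_a),T_*\phi(\mathbf x_b)\rangle=\mathbf y_a^\top\mathbf y_b$. It therefore has zero expected squared loss, and we take it as the optimal operator.

When $\kappa(\mathbf x,\mathbf x)\le1$, the covariance operators

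$$L=\mathrm E[\phi(\mathbf x)\otimes\phi(\mathbf x)],\qquad \widehat L=\frac1n\sum_{i=1}^n\phi_i\otimes\phi_i=\frac1n\Psi\Psi^*$$

are PSD with trace at most one. The nonzero eigenvalues of $\widehat L$ are those of $K/n$. Let $P$ and $\widehat P$ be leading projections of $L$ and $\widehat L$, with ties broken arbitrarily.

**Lemma 1.** *If* **A1** *holds and $\gamma>0$, then $\widehat T=\widehat PT_*\widehat P$.*

*Proof.* As in kernel PCA [10], take a singular value decomposition $\Psi=\sum_i\sqrt{n\lambda_i}\,u_i\otimes\mathbf v_i$. Since $\lambda_r>\lambda_{r+1}\ge0$, we have $K_r^\dagger=\sum_{i\le r}\mathbf v_i\mathbf v_i^\top/(n\lambda_i)$. Hence $\Psi K_r^\dagger\Psi^*=\sum_{i\le r}u_i\otimes u_i=\widehat P$. Now substitute $\mathcal S=\Psi^*T_*\Psi$ into (2). ∎

### 3.2. Corrected Theoretical Guarantee

Lemma 1 shows that the population counterpart of $\widehat T$ is

$$T_r=PT_*P,$$

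an operator of rank at most $r$.

**Theorem 1.** *Assume* **A1**, *$\kappa(\mathbf x,\mathbf x)\le1$ for all $\mathbf x$, and $1\le r<n$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\gamma\,\|\widehat T-T_r\|_2\le\|T_*\|_2\sqrt{\frac{18\ln(2/\delta)}{n}}. \tag{3}$$

*If moreover $\delta\le1/2$, then on the same event, whenever $\lambda_r-\lambda_{r+1}>8\ln(1/\delta)/\sqrt n$,*

$$\|\widehat T-T_r\|_2\le\|T_*\|_2\cdot\frac{8\ln(1/\delta)/\sqrt n}{\lambda_r-\lambda_{r+1}-8\ln(1/\delta)/\sqrt n}=\|T_*\|_2\,\varepsilon. \tag{4}$$

The gap condition is itself random, which is why it appears inside the event. In the boundary case $\gamma=\alpha$, we have $\varepsilon=\infty$ and there is nothing to prove.

**Remark.** If $\delta\le1/2$, $\|T_*\|_2\le1$ and $T_r=T_*(r)$, then (4) gives (1) exactly. The last condition holds, for example, when every $g_k$ lies in the range of $P$. In general, the bias–variance decomposition of [3] takes the form

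$$\|\widehat T-T_*\|_2\le\|\widehat T-T_r\|_2+\|T_*-PT_*P\|_2 .$$

Thus the bias depends on how much of the tag functions lies outside the leading eigenspace of $L$. It need not vanish even when $T_*$ has rank one.

### 3.3. Proof of the Guarantee

We need to bound $\widehat P-P$ in terms of $\widehat L-L$, and then to bound $\widehat L-L$.

#### 3.3.1 Comparing the Projections by Closing the Gap

A leading projection of $B$ maximizes $\langle B,\Pi\rangle_F$ over all orthogonal projections $\Pi$ of rank $r$ [2]. Indeed, let $(e_i)$ be an orthonormal eigenbasis of $B$ with eigenvalues $b_i$. Then $\langle B,\Pi\rangle_F=\sum_i b_i\|\Pi e_i\|^2$. The weights $\|\Pi e_i\|^2$ lie in $[0,1]$ and sum to $r$, so the sum is largest when they equal one on the $r$ largest eigenvalues.

**Lemma 2.** *For every sample, $\gamma\|\widehat P-P\|_2\le\sqrt2\,\|\widehat L-L\|_F$.*

*Proof.* Let $D=\widehat P-P$, and define $\rho\ge0$ by $\rho^2=r-\langle\widehat P,P\rangle_F$. Then $\langle\widehat P,D\rangle_F=\rho^2$ and $\|D\|_F^2=2\rho^2$.

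Lowering the $r$ largest eigenvalues of $\widehat L$ by $\gamma$ leaves them at least $\lambda_{r+1}$. So $\widehat P$ is also a leading projection of $\widehat L-\gamma\widehat P$. The maximum principle gives

$$\langle\widehat L-\gamma\widehat P,D\rangle_F\ge0\ge\langle L,D\rangle_F .$$

Therefore

$$\gamma\rho^2\le\langle\widehat L-L,D\rangle_F\le\sqrt2\,\rho\,\|\widehat L-L\|_F .$$

It remains to check that $\|D\|_2\le\rho$. Write $D=\widehat P(I-P)-(I-\widehat P)P$. The two terms have orthogonal ranges, and each has Hilbert–Schmidt norm $\rho$. Hence, for every $f$,

$$\|Df\|^2\le\rho^2\|(I-P)f\|^2+\rho^2\|Pf\|^2=\rho^2\|f\|^2. \qquad ∎$$

#### 3.3.2 Bounding the Sampling Error by a Chord

**Lemma 3.** *If $\kappa(\mathbf x,\mathbf x)\le1$ for all $\mathbf x$ and $\delta\in(0,1)$, then $\|\widehat L-L\|_F\le2\sqrt{\ln(2/\delta)/n}$ with probability at least $1-\delta$.*

*Proof.* Let $z$ be a fixed vector of norm $a$ in a Hilbert space, and let $X$ be a random vector with $\mathrm EX=0$ and $\|X\|\le b$. Then

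$$\|z+X\|^2\le U:=a^2+b^2+2\langle z,X\rangle .$$

The variable $U$ lies in $[(a-b)^2,(a+b)^2]$, and its mean is the midpoint of this interval. The function $\cosh\sqrt u=\sum_k u^k/(2k)!$ is increasing and convex for $u\ge0$. Bounding it by its chord over the interval gives

$$\mathrm E\cosh\|z+X\|\le\tfrac12\big[\cosh(a-b)+\cosh(a+b)\big]\le e^{b^2/2}\cosh\|z\|, \tag{5}$$

because the middle expression equals $\cosh a\cosh b$.

The operators $X_i=\phi_i\otimes\phi_i-L$ are independent and centered. They satisfy

$$\|X_i\|_F^2=\|\phi_i\|^4-2\langle\phi_i,L\phi_i\rangle+\|L\|_F^2\le2 .$$

For $\theta>0$, apply (5) to $\theta X_n,\dots,\theta X_1$ in turn, each time conditioning on the terms of smaller index. This gives $\mathrm E\cosh(n\theta\|\widehat L-L\|_F)\le e^{n\theta^2}$. By Markov's inequality,

$$\Pr\big(\|\widehat L-L\|_F>2\theta\big)\le\frac{e^{n\theta^2}}{\cosh(2n\theta^2)}\le2e^{-n\theta^2}.$$

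Take $\theta=\sqrt{\ln(2/\delta)/n}$. ∎

#### 3.3.3 Proof of Theorem 1

We may assume $\gamma>0$. Let $\tau=\|T_*\|_2$, $D=\widehat P-P$ and $M=T_*-\frac\tau2I$. Since $T_*$ is PSD, $\|M\|_2\le\tau/2$. By Lemma 1,

$$\widehat T-T_r=\widehat PT_*\widehat P-PT_*P=\tfrac\tau2D+DM\widehat P+PMD .$$

Each of the three terms has spectral norm at most $\frac\tau2\|D\|_2$. Lemmas 2 and 3 now give, with probability at least $1-\delta$,

$$\gamma\|\widehat T-T_r\|_2\le\frac{3\tau}{2}\cdot\sqrt2\cdot2\sqrt{\frac{\ln(2/\delta)}n},$$

which is (3).

If $\delta\le1/2$, then $t=\ln(1/\delta)\ge\ln2>9/16$. Hence $18\ln(2/\delta)\le36t\le64t^2$, and the right side of (3) is at most $\tau\alpha$. For $\gamma>\alpha$ we have $\alpha/\gamma\le\varepsilon$, and (4) follows. ∎

## 4. Counterexamples

### 4.1. Setup

On $\mathbb R^2$, let $\kappa(\mathbf x,\mathbf x')=\pi(\mathbf x)^\top\pi(\mathbf x')$, where $\pi(\mathbf x)=\mathbf x/\max(1,\|\mathbf x\|)$. Then $\kappa(\mathbf x,\mathbf x)\le1$, and we identify $\mathcal H_\kappa$ with $\mathbb R^2$. Take $r=1$ and

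$$\mathbf x_i=\big(\sqrt3/2,\ \sigma_i/2\big)^\top,$$

where the $\sigma_i$ are independent uniform signs with average $\bar\sigma$. The two possible values of $\mathbf x_i$ are unit vectors that span $\mathbb R^2$, so the minimizer $T_*$ is unique in each example below.

We have $L=\operatorname{diag}(3/4,1/4)$ and $P=e_1\otimes e_1$. Also,

$$\widehat L=\frac14\begin{pmatrix}3&\sqrt3\,\bar\sigma\\ \sqrt3\,\bar\sigma&1\end{pmatrix},\qquad \gamma=\frac{\sqrt{1+3\bar\sigma^2}}2\in\Big[\frac12,1\Big],\qquad \widehat P=\frac I2+\frac{\widehat L-I/2}{\gamma}.$$

It follows that

$$\widehat P_{11}\ge\frac34,\qquad \widehat P_{22}\le\frac14,\qquad \widehat P_{12}=\frac{\sqrt3\,\bar\sigma}{4\gamma}. \tag{6}$$

If $\alpha\le1/4$, the gap condition holds for every sample and $\varepsilon\le4\alpha$. The examples therefore do not depend on how that random condition is interpreted.

### 4.2. Necessity of the Corrections

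Each example refutes (1). It also shows that (4) fails if one correction is dropped and the other two are kept.

**The target.** Use the single tag $y_i=(1+\sigma_i)/2$. Then **A1** holds with $g=(1/\sqrt3,1)^\top$. The operator $T_*=g\otimes g$ has rank one and norm $4/3$, so $T_*(1)=T_*$. Its $(2,2)$ entry is $1$, whereas Lemma 1 and (6) give

$$\widehat T_{22}=\langle g,\widehat Pe_2\rangle^2\le\|g\|^2\,\widehat P_{22}\le\frac13 .$$

Thus $\|\widehat T-T_*(1)\|_2\ge2/3$ for every sample. For any $\delta$, once $n$ is large enough that $\alpha<1/8$, this exceeds both $\varepsilon$ and $\|T_*\|_2\,\varepsilon$.

**The scale.** Use $m$ tags that are identically one, and let $n\ge3$ be odd. Then $g_k=(2/\sqrt3)e_1$ for every $k$, and

$$T_*=T_*(1)=T_r=\tau\,e_1\otimes e_1,\qquad \tau=4m/3 .$$

Since $n$ is odd, $|\bar\sigma|\ge1/n$. By Lemma 1 and (6), every sample satisfies

$$\|\widehat T-T_r\|_2\ge|\widehat T_{12}|=\tau\,\widehat P_{11}|\widehat P_{12}|\ge\frac{\tau}{4n}=\frac m{3n}. \tag{7}$$

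For any $\delta$, choose $n$ with $\alpha\le1/4$ and then $m>3n$. The error then exceeds $1\ge\varepsilon$ for every sample.

Moreover, $\widehat T_{12}$ takes each sign with probability $1/2$. So $\widehat T$ is at distance at least $m/(3n)$ from any fixed operator with probability at least $1/2$. For $\delta<1/2$, no deterministic redefinition of $T_*(r)$ can therefore make (1) true.

**The failure probability.** Keep the preceding example with $m$ and $n$ fixed. Take $\delta$ so close to one that $\alpha<1/(16n)$. Then $\tau\varepsilon\le4\tau\alpha<\tau/(4n)$, and (7) shows that the inequality in (4) fails for every sample. Some upper restriction on $\delta$ is therefore needed in (4), although none is needed in (3).

## 5. Conclusions and Future Work

The guarantee of [3] is false as printed. Under the same assumptions, it holds with the same constants once (i) the target is $PT_*P$, (ii) the bound is scaled by $\|T_*\|_2$, and (iii) $\delta\le1/2$. The proof consists of a compression identity, a maximum principle and a chord inequality. We have not determined the largest admissible $\delta$ in (4). Like the original theorem, our result concerns the exact rank-$r$ estimator, and it does not cover the Nyström approximation used in the experiments of [3].
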